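\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ve}{\varepsilon}
\newcommand{\seq}[1]{\{#1\}_n}
\newcommand{\GLT}{\sim_{GLT}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}

\title{Reordering Diagonal Matrix Sequences: a Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A spectral symbol describes how the entries of a diagonal matrix sequence are
distributed, while a Generalized Locally Toeplitz (GLT) symbol also describes
where they lie on the diagonal. Barbarino proved that a diagonal sequence with a
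measurable spectral symbol $f$ on $[0,1]$ becomes a GLT sequence with symbol
$f\otimes 1$ once its entries are suitably permuted. We give a short proof that
covers real and complex sequences at once. We take the permutation that brings
the diagonal closest to $f$ in measure, and we bound its error by counting
entries in small squares of the plane.
\end{abstract}

\section{Introduction}

By a \textit{matrix sequence} we mean a family $\seq{A_n}$ with
$A_n\in\C^{n\times n}$. Discretizing a differential equation on finer and finer
meshes produces such families, and their eigenvalues can often be described by a
single function. A measurable $f:[0,1]\to\C$ is a \textit{spectral symbol} of
$\seq{A_n}$, written $\seq{A_n}\sim_\lambda f$, when
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^n F(\lambda_i(A_n))=\int_0^1F(f(x))\,dx
\qquad\forall F\in C_c(\C).
\]
The basic example is given by the sampling matrices of a continuous function
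$a:[0,1]\to\C$,
\[
D_n(a)=\diag\big(a(1/n),a(2/n),\dots,a(1)\big).
\]
Here the averages above are Riemann sums of $F\circ a$, so
$\seq{D_n(a)}\sim_\lambda a$.

The theory of \textit{Generalized Locally Toeplitz} (GLT) sequences, which goes
back to Tilli \cite{Tilli} and Serra-Capizzano \cite{GLT}, attaches to certain
sequences a finer symbol $\kappa(x,\theta)$, defined on
$[0,1]\times[-\pi,\pi]$. The notation is $\seq{A_n}\GLT\kappa$, and $f\otimes1$
stands for the function $(x,\theta)\mapsto f(x)$. Reordering the entries of a
diagonal sequence leaves its spectral symbols unchanged, but it can change or
destroy its GLT symbol. The following theorem of Barbarino says that a good
order always exists.

\begin{theorem*}
Let $\seq{D_n}$ be a sequence of complex diagonal matrices and let
$f:[0,1]\to\C$ be measurable. If $\seq{D_n}\sim_\lambda f$, then there are
permutation matrices $P_n$ such that
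\[
\seq{P_nD_nP_n^T}\GLT f\otimes1.
\]
\end{theorem*}

The real case is the main result of \cite{Diag}. The proof there constructs an
auxiliary diagonal GLT sequence with symbol $f\otimes 1$, by means of a refined
completeness theorem and a second diagonal extraction. It then sorts both
sequences and compares them with the decreasing rearrangement of $f$, through a
theory of piecewise linear interpolants. The complex case was obtained in
\cite{Meas}, for whose content we rely on the account in
\cite[Theorems 2.8 and 3.5, Lemma 3.8]{Conj}. That work introduces a generalized
optimal matching distance between two sequences, defined by a minimum over
permutations, and shows that it vanishes when they share a spectral symbol. To
deduce the theorem from this, one again needs an auxiliary diagonal GLT
sequence. Under further assumptions on a real symbol and on the entries,
monotone rearrangements even give uniform approximation \cite{BBM,Unif}.

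The proof given here also minimizes over permutations, but it minimizes the
distance from \emph{$f$ itself}, with the diagonal read as a step function. This
fixes $P_n$ before any approximation is made. It then suffices to find, for each
$\ve>0$ and all large $n$, some permutation with error $O(\ve)$. We find one by
pairing the entries of $D_n$ with the samples of a single continuous function
that agrees with $f$ outside a small set. No auxiliary sequence with symbol $f$
has to be constructed, and completeness, diagonal extractions, rearrangements
and interpolants are not used. The pairing takes place inside small cells with
negligible boundary, a device borrowed from the classical proof of Skorokhod's
representation theorem \cite{Sko}, \cite[Section 6]{Bil}.

The whole argument consists of Lemma \ref{step} and Section \ref{order}. Besides
elementary integration theory, it uses Lusin's theorem and two basic properties
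of GLT sequences, all stated in Section \ref{prelim}.

Step functions also give a quick proof of the other two theorems announced in
the introduction of \cite{Diag}. As in that paper, we write
$\seq{D_n}\rightharpoonup f$, and speak of \textit{piecewise convergence}, when
the piecewise linear interpolants of the diagonals tend to $f$ in measure.

\begin{theorem*}
For every complex diagonal sequence $\seq{D_n}$ and every measurable
$f:[0,1]\to\C$,
\[
\seq{D_n}\rightharpoonup f\iff\seq{D_n}\GLT f\otimes1,
\]
and either condition implies $\seq{D_n}\sim_\lambda f$.
\end{theorem*}

This is proved in Section \ref{piecewise}. A reader interested only in the first
theorem can skip that section.

\section{GLT and Step Functions}\label{prelim}

We first state the standard facts that we use, and then derive a criterion for a
diagonal sequence to be GLT. Throughout, $\mu$ is the Lebesgue measure and
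$\|\cdot\|$ is the spectral norm.

\subsection{A.c.s. and GLT Properties}

The sequences $\seq{B_{n,m}}$, $m=1,2,\dots$, form an \textit{approximating
class of sequences} (a.c.s.) for $\seq{A_n}$ if, for each $m$ and all $n$ larger
than some $n_m$,
\[
A_n-B_{n,m}=R_{n,m}+N_{n,m},\qquad
\rk(R_{n,m})\le c(m)\,n,\qquad\|N_{n,m}\|\le\omega(m),
\]
where $c(m)$ and $\omega(m)$ tend to $0$ as $m\to\infty$. The main theorem needs
the following two properties, for which see \cite{GS}.

\begin{itemize}
\item[(G1)] If $a:[0,1]\to\C$ is continuous, then $\seq{D_n(a)}\GLT a\otimes1$.
\item[(G2)] If the sequences $\seq{B_{n,m}}\GLT\kappa_m$ form an a.c.s.\ for
$\seq{A_n}$, and $\kappa_m\to\kappa$ in measure, then $\seq{A_n}\GLT\kappa$.
\end{itemize}

\subsection{Step Functions}

For a measurable $g:[0,1]\to\C$, put
\[
\rho(g)=\int_0^1\min\{1,|g(x)|\}\,dx.
\]
Then $\rho(g+h)\le\rho(g)+\rho(h)$, and $g_n\to g$ in measure if and only if
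$\rho(g_n-g)\to0$. Lusin's theorem \cite[Theorem 2.24]{Rudin} states that for
every measurable $f:[0,1]\to\C$ and every $\ve>0$ there is a continuous
$a:[0,1]\to\C$ with $\mu\{a\ne f\}<\ve$. In particular, $\rho(a-f)<\ve$.

Given $D=\diag(d_1,\dots,d_n)$, let $s[D]$ be the step function equal to $d_i$
on $(\frac{i-1}n,\frac in]$. The map $D\mapsto s[D]$ is linear, and
\begin{equation}\label{sum}
\rho(s[D])=\frac1n\sum_{i=1}^n\min\{1,|d_i|\}.
\end{equation}
If $a$ is continuous on $[0,1]$, then $s[D_n(a)]\to a$ uniformly on $(0,1]$, and
hence in measure.

\begin{lemma}\label{step}
Let $\seq{D_n}$ be a diagonal sequence and let $f:[0,1]\to\C$ be measurable. If
$s[D_n]\to f$ in measure, then $\seq{D_n}\GLT f\otimes1$.
\end{lemma}

\begin{proof}
For each $m\ge1$, choose a continuous $a_m$ with $\rho(f-a_m)<1/m^2$. Since
$s[D_n-D_n(a_m)]\to f-a_m$ in measure, for all large $n$ we have
\[
\rho\big(s[D_n-D_n(a_m)]\big)<1/m^2.
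\]
By \eqref{sum}, at most $n/m$ diagonal entries of $D_n-D_n(a_m)$ have modulus
greater than $1/m$. These entries form a matrix of rank at most $n/m$, and the
others form a matrix of norm at most $1/m$. So the sequences $\seq{D_n(a_m)}$
are an a.c.s.\ for $\seq{D_n}$. As $a_m\otimes1\to f\otimes1$ in measure, (G1)
and (G2) give the claim.
\end{proof}

\section{Piecewise Convergence}\label{piecewise}

This section is not used in Section \ref{order}. It requires two more standard
properties from \cite{GS}, where $\sigma_i$ denotes the singular values.

\begin{itemize}
\item[(G3)] If $\seq{A_n}\GLT\kappa$ and $\seq{B_n}\GLT\xi$, then
$\seq{A_n-B_n}\GLT\kappa-\xi$.
\item[(G4)] If $\seq{A_n}\GLT\kappa$ and $F\in C_c(\R)$, then
\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^nF(\sigma_i(A_n))
=\frac1{2\pi}\int_0^1\!\int_{-\pi}^{\pi}F(|\kappa(x,\theta)|)\,d\theta\,dx.
\]
\end{itemize}

Given $D=\diag(d_1,\dots,d_n)$, set $d_0=0$. Let $\ell[D]$ be the function that
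takes the value $d_i$ at $i/n$, for $i=0,\dots,n$, and is affine between
consecutive nodes. Thus $\seq{D_n}\rightharpoonup f$ means that
$\rho(\ell[D_n]-f)\to0$.

\begin{lemma}\label{compare}
Every complex diagonal matrix $D$ satisfies
$\frac15\rho(s[D])\le\rho(\ell[D])\le2\rho(s[D])$.
\end{lemma}

\begin{proof}
Let $\varphi(z)=\min\{1,|z|\}$, and let $u_i(t)=(1-t)d_{i-1}+td_i$ for
$t\in[0,1]$. Since $\varphi$ is subadditive and
$d_i=2u_i(\frac{1+t}2)-u_i(t)$, we have
\[
\varphi(d_i)\le2\varphi\big(u_i(\tfrac{1+t}2)\big)+\varphi(u_i(t)),
\qquad
\varphi(u_i(t))\le\varphi(d_{i-1})+\varphi(d_i).
\]
Integration in $t$ gives
\[
\tfrac15\varphi(d_i)\le\int_0^1\varphi(u_i(t))\,dt
\le\varphi(d_{i-1})+\varphi(d_i),
\]
and the claim follows by averaging over $i=1,\dots,n$.
\end{proof}

\begin{theorem}
For a complex diagonal sequence $\seq{D_n}$ and a measurable $f:[0,1]\to\C$, the
conditions
\begin{enumerate}
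\item $s[D_n]\to f$ in measure,
\item $\seq{D_n}\rightharpoonup f$,
\item $\seq{D_n}\GLT f\otimes1$
\end{enumerate}
are equivalent, and they imply $\seq{D_n}\sim_\lambda f$.
\end{theorem}

\begin{proof}
Put $\alpha_n=\rho(s[D_n]-f)$ and $\beta_n=\rho(\ell[D_n]-f)$. Given $\ve>0$,
take a continuous $a$ with $\rho(f-a)<\ve$, and let $Z_n=D_n-D_n(a)$. Both
$s[D_n(a)]$ and $\ell[D_n(a)]$ tend to $a$ pointwise on $(0,1]$, hence in
measure. Since $s$ and $\ell$ are linear, for all large $n$ we get
\begin{equation}\label{close}
|\alpha_n-\rho(s[Z_n])|<\ve,\qquad|\beta_n-\rho(\ell[Z_n])|<\ve.
\end{equation}

\noindent$1\iff2)$ By \eqref{close} and Lemma \ref{compare}, we have
$\beta_n\le2\alpha_n+3\ve$ and $\alpha_n\le5\beta_n+6\ve$ for all large $n$, and
$\ve$ is arbitrary.

\smallskip
\noindent$1\implies3)$ This is Lemma \ref{step}.

\smallskip
\noindent$3\implies1)$ By (G3), $\seq{Z_n}\GLT(f-a)\otimes1$. Property (G4) with
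$F(t)=1-\min\{1,|t|\}$ gives $\rho(s[Z_n])\to\rho(f-a)<\ve$. By \eqref{close},
$\limsup_n\alpha_n\le2\ve$ for every $\ve>0$.

\smallskip
Finally, every $F\in C_c(\C)$ is bounded and uniformly continuous, so condition
1 yields
\[
\frac1n\sum_{i=1}^nF(\lambda_i(D_n))=\int_0^1F(s[D_n](x))\,dx
\longrightarrow\int_0^1F(f(x))\,dx.\qedhere
\]
\end{proof}

\section{Ordering the Eigenvalues}\label{order}

\subsection{Counting Entries}

For a diagonal matrix $D$ and a set $U\subseteq\C$, let $\nu(D,U)$ be the number
of diagonal entries of $D$ that lie in $U$, counted with multiplicity. We only
need a lower bound on this number. It is the open set inequality of the
portmanteau theorem \cite[Section 2]{Bil}, and we include its proof.

\begin{lemma}\label{count}
If $\seq{D_n}\sim_\lambda f$ is a diagonal sequence and $U\subset\C$ is open and
bounded, then
\[
\liminf_{n\to\infty}\frac{\nu(D_n,U)}n\ge\mu\{x:f(x)\in U\}.
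\]
\end{lemma}

\begin{proof}
The functions $F_k(z)=\min\{1,k\dist(z,\C\setminus U)\}$ belong to $C_c(\C)$ and
increase to the indicator function of $U$. So the left-hand side is at least
$\int_0^1F_k(f(x))\,dx$ for every $k$, and we let $k\to\infty$.
\end{proof}

\subsection{Main Result}

\begin{theorem}
Let $\seq{D_n}$ be a sequence of complex diagonal matrices with
$\seq{D_n}\sim_\lambda f$, where $f:[0,1]\to\C$ is measurable. For each $n$, let
$P_n$ be any permutation matrix that attains
\[
\delta_n=\min_P\rho\big(s[PD_nP^T]-f\big),
\]
where $P$ ranges over the $n!$ permutation matrices of size $n$. Then
$\delta_n\to0$ and
\[
\seq{P_nD_nP_n^T}\GLT f\otimes1.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{step}, it is enough to show that $\delta_n\to0$. Fix
$\ve\in(0,1)$, and use Lusin's theorem to choose a continuous $a$ with
$\mu\{a\ne f\}<\ve$.

Cut the plane into disjoint open squares along the lines
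$\operatorname{Re}z\in t+\frac\ve2\Z$ and $\operatorname{Im}z\in t+\frac\ve2\Z$.
The functions $\operatorname{Re}f$ and $\operatorname{Im}f$ have at most
countably many level sets of positive measure, so we can choose $t\in\R$ such
that $f(x)$ avoids all these lines for almost every $x$. Then finitely many of
the squares, say $U_1,\dots,U_r$, satisfy
\[
\sum_{j=1}^rw_j>1-\ve,
\qquad\text{where}\quad w_j=\mu\{x:a(x)=f(x)\in U_j\}.
\]

Apply Lemma \ref{count} to $\seq{D_n}\sim_\lambda f$ and to
$\seq{D_n(a)}\sim_\lambda a$. It shows that both $\nu(D_n,U_j)/n$ and
$\nu(D_n(a),U_j)/n$ have lower limit at least $w_j$. Hence, for all large $n$,
\[
\sum_{j=1}^r\min\big\{\nu(D_n,U_j),\,\nu(D_n(a),U_j)\big\}>(1-\ve)n.
\]

Inside each $U_j$, pair the diagonal entries of $D_n$ with those of $D_n(a)$
until one of the two lists runs out. Then pair all the remaining entries of
$D_n$ with the remaining entries of $D_n(a)$ in any way. This gives a
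permutation matrix $P$ such that more than $(1-\ve)n$ diagonal entries of
$PD_nP^T-D_n(a)$ have modulus less than $\ve$. By \eqref{sum} and the minimality
of $\delta_n$,
\[
\delta_n\le\rho\big(s[PD_nP^T-D_n(a)]\big)+\rho\big(s[D_n(a)]-f\big)
\le2\ve+\rho\big(s[D_n(a)]-f\big).
\]
The last term tends to $\rho(a-f)<\ve$, so $\limsup_n\delta_n\le3\ve$. Since
$\delta_n$ does not depend on $\ve$, it tends to $0$.
\end{proof}

\end{document}
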